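# A SHORT PROOF OF WAKUTA'S OPTIMALITY CONDITIONS FOR MULTICHAIN VECTOR-VALUED MARKOV DECISION PROCESSES

Claude

*Autonomous unpublished manuscript*

We consider vector-valued Markov decision processes with finitely many states and actions, average rewards, and arbitrary chain structure. We give short proofs of Wakuta's conditions, expressed by one system of linear inequalities for each initial state, for a deterministic stationary policy to be Pareto optimal among all policies. The only result quoted is Farkas' lemma. An example shows that the auxiliary function in the necessary condition must be allowed to depend on the initial state.

## 1. INTRODUCTION

We are concerned with Pareto optimal policies in finite vector-valued Markov decision processes (VMDPs) under the average reward criterion. Thomas [14] and Wakuta and Togawa [16] treated the completely ergodic case, and Durinovic, Lee, Katehakis, and Filar [7] approached the multichain case by multiobjective linear programming. Wakuta [15] characterized optimal deterministic stationary policies in the multichain case by systems of linear inequalities. He gave a necessary condition, a sufficient condition, and an exact test by comparison with finitely many policies (his Theorems 4.1, 4.2, and 4.3, which are the linear forms of his Theorems 3.1, 3.2, and 3.4). We prove all three here, with no assumption on the chain structure.

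The main difficulty is the necessary condition. Its proof in [15] uses the polytope of state-action frequencies (Kallenberg [10]), a scalarization theorem (Yu [17]), the optimality principle of Schweitzer and Gavish [13], and a Blackwell optimal policy together with its deviation matrix. Another route starts from the multichain linear programs of Denardo and Fox [5] and Hordijk and Kallenberg [8,9]. In that line of work, Brázdil, Brožek, Chatterjee, Forejt, and Kučera [4] described the achievable reward vectors by means of end components and policies with two modes, and Baier, Chau, and Klüppelholz [1] derived certificates from such descriptions by Farkas' lemma. To reach Wakuta's condition in this way, one must establish the description, dualize it, and then identify a dual variable with the weighted average reward of the given policy on the states that the policy visits.

Our proof avoids these steps by applying Farkas' lemma to Wakuta's system itself. If the system has no solution, the multipliers tell us how to depart from the given policy once, at a bounded random time, so as to dominate it. The multipliers may be scaled down at will, so the given policy already carries enough probability to every state where a departure is required. Hence we need no description of the achievable set, no classification of states, and no optimal policy for a scalar problem.

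Several ingredients are borrowed. Switching at random to a stationary mode is a device of [4]. The duality between inequalities of the type (3.3) below and invariant measures is well known for scalar rewards; see Renault and Venel [11] and, for deterministic systems, Borkar, Gaitsgory, and Shvartsman [3]. The sufficient condition is proved by the usual telescoping sum, as in [15], but we apply it to all policies at once. The comparison test uses the classical vanishing discount argument (Blackwell [2], Derman [6]), which we give in full.

One point of formulation needs care. Theorem 3.1 of [15] is worded with a single auxiliary function $u$ for all initial states, whereas its proof constructs $u$ after the initial state has been fixed, and Theorem 4.1 of [15] has separate unknowns for each initial state. We prove the latter form. Section 5 shows that the form with a single $u$ is false.

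## 2. DEFINITIONS AND PRELIMINARIES

For $a,b\in R^m$, we write $a\geqq b$ when $a_k\geqq b_k$ for every $k$, $a\geq b$ when in addition $a\neq b$, and $a>b$ when $a_k>b_k$ for every $k$. The inner product is $\langle a,b\rangle$.

A VMDP consists of a state space $S=\{1,\dots,N\}$, nonempty finite action sets $A(i)$, transition probabilities $p(j|i,a)$, and rewards $r(i,a)\in R^m$. For a scalar- or vector-valued function $v$ on $S$, put

$$P_av(i)=\sum_j p(j|i,a)v(j).$$

Policies may be randomized and may depend on the history. Let $X_t$ and $Y_t$ be the state and the action at stage $t$, and let $E^s_\pi$ denote expectation under the policy $\pi$ when $X_1=s$. The average reward is

$$\phi_\pi(s)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T E^s_\pi\, r(X_t,Y_t),\tag{2.1}$$

where the lower limit is taken in each coordinate. Since the lower limit is superadditive, every $c>0$ satisfies

$$\langle c,\phi_\pi(s)\rangle\leqq\liminf_{T\to\infty}\frac1T\sum_{t=1}^T E^s_\pi\langle c,r(X_t,Y_t)\rangle.\tag{2.2}$$

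**DEFINITION 2.1:** *A policy $\pi^*$ is optimal at $s$ if no policy $\pi$ satisfies $\phi_\pi(s)\geq\phi_{\pi^*}(s)$. It is optimal if it is optimal at every $s\in S$.*

We may describe a policy with the help of auxiliary lotteries. Indeed, let $\pi_t(a|h_t)$ be the conditional probability that such a rule chooses $a$, given the history $h_t$ of states and actions. By induction on $t$, the policy $\pi$ gives the histories the same law as the rule does.

Let $F$ be the finite set of deterministic stationary policies. For $f\in F$ with transition matrix $P$, the matrices $Q_T=T^{-1}(I+P+\dots+P^{T-1})$ converge. To see this, note that every limit point $Q$ satisfies $PQ=QP=Q$, so any two limit points satisfy $Q=Q'Q=Q'$. Thus (2.1) is a true limit for $f$, and $P\phi_f=\phi_f$; that is,

$$E^s_f\,\phi_f(X_t)=\phi_f(s),\qquad t\geqq1.\tag{2.3}$$

Farkas' lemma states that if a finite system $Mv\leqq q$ has no real solution $v$, then some row vector $\lambda\geqq0$ satisfies $\lambda M=0$ and $\lambda q<0$ (Schrijver [12, Sect. 7.3]). We use it in the following standard form.

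**LEMMA 2.1:** *Let $b_l\in R^m$ and $e_l\in R^N$ be given for finitely many $l$. Suppose that no $c>0$ and $y\in R^N$ satisfy $\langle c,b_l\rangle+\langle y,e_l\rangle\leqq0$ for all $l$. Then there are $\lambda_l\geqq0$ with $\sum_l\lambda_le_l=0$ and $\sum_l\lambda_lb_l\geq0$.*

**PROOF:** Replace $c>0$ by the inequalities $-c_k\leqq-1$. The system still has no solution. Farkas' lemma gives nonnegative multipliers $\lambda_l$ and $w_k$ with $\sum_l\lambda_le_l=0$, $\sum_l\lambda_lb_l=w$, and $\sum_kw_k>0$. ■

## 3. OPTIMAL POLICIES AND SYSTEMS OF LINEAR INEQUALITIES

For $f\in F$ and $s\in S$, let $S(f,s)$ be the set of states visited with positive probability under $f$ from $s$, including $s$ itself, and let

$$S(s)=\bigcup_{g\in F}S(g,s).\tag{3.1}$$

For $U\subset S$, we denote by $L(f,U)$ the following system in the unknowns $c\in R^m$, $c>0$, and $y\in R^N$: for all $i\in U$ and $a\in A(i)$,

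$$\langle c,\,P_a\phi_f(i)-\phi_f(i)\rangle\leqq0,\tag{3.2}$$

$$\langle c,\,r(i,a)-\phi_f(i)\rangle+P_ay(i)-y(i)\leqq0.\tag{3.3}$$

The systems $(S_s)$, $(T_s)$, and $(S_0)$ of [15] are $L(f,S(f,s))$, $L(f,S(s))$, and $L(f,S)$, respectively.

**THEOREM 3.1:** *If $f\in F$ is optimal at $s$, then $L(f,S(f,s))$ has a solution.*

**PROOF:** Write $\phi=\phi_f$, and suppose that there is no solution. Lemma 2.1 gives multipliers $z(i,a)\geqq0$ for (3.2) and $x(i,a)\geqq0$ for (3.3), which we extend by zero for $i\notin S(f,s)$. Put $\zeta(i)=\sum_az(i,a)$ and $\mu(i)=\sum_ax(i,a)$. The two conclusions of the lemma read

$$\sum_{i,a}x(i,a)p(j|i,a)=\mu(j),\qquad j\in S,\tag{3.4}$$

$$d:=\sum_{i,a}z(i,a)\{P_a\phi(i)-\phi(i)\}+\sum_{i,a}x(i,a)\{r(i,a)-\phi(i)\}\geq0.\tag{3.5}$$

Draw a stage $\tau$ uniformly from $\{1,\dots,N\}$, follow $f$ from $s$ until that stage, and let $\nu$ be the law of $X_\tau$. Each state of $S(f,s)$ can be reached in at most $N-1$ transitions, so $\nu$ is positive on $S(f,s)$. Multiplying $x$ and $z$ by one small positive number, we may therefore assume that $\zeta+\mu\leqq\nu$. At stage $\tau$, if $X_\tau=i$, proceed as follows:

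(i) With probability $z(i,a)/\nu(i)$, for each $a\in A(i)$, take the action $a$ once and then return to $f$.

(ii) With probability $\mu(i)/\nu(i)$, switch forever to the stationary rule that takes $a$ in state $j$ with probability $x(j,a)/\mu(j)$ (and acts arbitrarily if $\mu(j)=0$).

(iii) With the remaining probability, continue with $f$.

Call this policy $\pi$. The probability that (ii) is chosen and $X_\tau=j$ equals $\mu(j)$. By (3.4) and induction on $n\geqq0$, the probability that (ii) is chosen and $(X_{\tau+n},Y_{\tau+n})=(j,a)$ equals $x(j,a)$. Because $\tau\leqq N$, we may compute the average reward from stage $\tau$ on. Adding the contributions of the three cases, each of which is a true limit, we obtain

$$\phi_\pi(s)=\sum_{i,a}z(i,a)P_a\phi(i)+\sum_{i,a}x(i,a)r(i,a)+\sum_i\{\nu(i)-\zeta(i)-\mu(i)\}\phi(i).\tag{3.6}$$

The right side is $\sum_i\nu(i)\phi(i)+d$, which equals $\phi(s)+d$ by (2.3). Since $d\geq0$, the policy $f$ is not optimal at $s$. ■

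**THEOREM 3.2:** *If $f\in F$ and $L(f,S(s))$ has a solution, then $f$ is optimal at $s$.*

**PROOF:** Let $(c,y)$ be a solution, put $h=\langle c,\phi_f\rangle$, and let $\pi$ be any policy. A state that $\pi$ can reach from $s$ can be reached along a path without repeated states, hence by a member of $F$. So $X_t\in S(s)$ almost surely. By (3.2), $E^s_\pi h(X_t)$ is nonincreasing in $t$ and is therefore at most $h(s)$. Then (3.3) gives

$$E^s_\pi\langle c,r(X_t,Y_t)\rangle\leqq h(s)+E^s_\pi y(X_t)-E^s_\pi y(X_{t+1}).\tag{3.7}$$

Averaging over $t$ and using (2.2), we get $\langle c,\phi_\pi(s)\rangle\leqq\langle c,\phi_f(s)\rangle$. As $c>0$, this excludes $\phi_\pi(s)\geq\phi_f(s)$. ■

Letting $s$ range over $S$ gives Theorems 4.1 and 4.2 and Corollary 4.1 of [15].

**COROLLARY 3.1:** *Let $f\in F$. If $f$ is optimal, then $L(f,S(f,s))$ has a solution for every $s$. If $L(f,S(s))$ has a solution for every $s$, and in particular if $L(f,S)$ has one, then $f$ is optimal.*

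*Remark 3.1:* Theorems 3.1 and 3.2 of [15] are written with $\langle c,u(i)\rangle$ in place of $y(i)$, where $u$ takes values in $R^m$. For a fixed initial state the two forms are equivalent, since we may take $u(i)=y(i)c/\langle c,c\rangle$. Thus Corollary 3.1 yields Theorem 3.2 of [15] as stated there, and it yields Theorem 3.1 of [15] with $u$ depending on the initial state.

*Remark 3.2:* The necessary and the sufficient condition differ in general (see [15, Sect. 4]). They coincide whenever $S(f,s)=S(s)$ for all $s$, as in the completely ergodic case.

## 4. COMPARISON AMONG DETERMINISTIC STATIONARY POLICIES

We turn to the exact test. Its proof uses the following classical lemma [2,6], which was not needed in Section 3.

**LEMMA 4.1:** *For every $c>0$, there is a $g\in F$ such that $\langle c,\phi_g(s)\rangle\geqq\langle c,\phi_\pi(s)\rangle$ for all $s$ and all policies $\pi$. In particular, $g$ is optimal.*

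**PROOF:** Put $\rho=\langle c,r\rangle$. For $0<\beta<1$, the equation

$$v(i)=\max_{a\in A(i)}\{(1-\beta)\rho(i,a)+\beta P_av(i)\},\qquad i\in S,$$

has a solution $v_\beta$, because its right side is a contraction. Let $g_\beta\in F$ attain the maxima. Iterating the equation, we have

$$W_\beta(\pi,s):=(1-\beta)\sum_{t\geqq1}\beta^{t-1}E^s_\pi\rho(X_t,Y_t)\leqq v_\beta(s)=W_\beta(g_\beta,s).\tag{4.1}$$

Since $F$ is finite, one policy $g$ equals $g_{\beta_n}$ along a sequence $\beta_n\uparrow1$. Now $W_\beta(\pi,s)$ is the weighted mean of the averages $T^{-1}\sum_{t=1}^TE^s_\pi\rho(X_t,Y_t)$, $T\geqq1$, with weights $(1-\beta)^2T\beta^{T-1}$. These weights sum to one, and each tends to zero as $\beta\uparrow1$. Hence (2.2) and (4.1) give

$$\langle c,\phi_\pi(s)\rangle\leqq\liminf_{n\to\infty}W_{\beta_n}(\pi,s)\leqq\lim_{n\to\infty}W_{\beta_n}(g,s)=\langle c,\phi_g(s)\rangle.\qquad■$$

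The next result is Theorem 3.4, equivalently Theorem 4.3, of [15].

**THEOREM 4.1:** *Let $F'\subset F$ contain all optimal members of $F$. A policy $f\in F$ is optimal if and only if $f\in F'$ and, for each $s\in S$, some $c>0$ satisfies*

$$\langle c,\phi_f(s)\rangle\geqq\langle c,\phi_g(s)\rangle,\qquad g\in F'.\tag{4.2}$$

**PROOF:** Let $f$ be optimal, so that $f\in F'$. If (4.2) has no solution $c>0$ for some $s$, then Lemma 2.1, with all $e_l=0$, gives $\lambda_g\geqq0$ such that $\sum_g\lambda_g\{\phi_g(s)-\phi_f(s)\}\geq0$. The $\lambda_g$ are not all zero, so we may assume that they sum to one. Drawing $g$ with probability $\lambda_g$ and following it forever earns $\sum_g\lambda_g\phi_g(s)\geq\phi_f(s)$, a contradiction.

Conversely, fix $s$ and let $c>0$ satisfy (4.2). The policy $g$ that Lemma 4.1 provides for this $c$ is optimal, so it lies in $F'$. Therefore $\langle c,\phi_f(s)\rangle\geqq\langle c,\phi_g(s)\rangle\geqq\langle c,\phi_\pi(s)\rangle$ for every $\pi$, and $f$ is optimal at $s$. ■

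## 5. A COUNTEREXAMPLE

We exhibit an optimal $f\in F$ for which there is no single function $u:S\to R^3$ such that every system $L(f,S(f,s))$ has a solution of the form $c=c(s)$, $y=\langle c(s),u\rangle$.

Let $m=3$. There are six states, namely $1$, $2$, and $s_{kl}$ for $k,l\in\{1,2\}$. The actions are as follows.

| State | Action of $f$ (reward $0$) | Other actions |
|---|---|---|
| $1$ | stay | move to $2$, with reward $(1,-1,0)$ or $(-1,1,0)$ |
| $2$ | stay | move to $1$, with reward $(-1,-1,2)$ or $(1,1,-4)$ |
| $s_{kl}$ | move to $1$ or $2$, each with probability $\frac12$ | stay, with reward $\pm(1,0,-k)$ or $\pm(0,1,-l)$ |

Here $\phi_f=0$, so (3.2) holds trivially. Let $s=s_{kl}$. Then $S(f,s)=S(s)=\{1,2,s\}$. For the four actions that stay at $s$, (3.3) says that $c$ is a multiple of $(k,l,1)$, and by homogeneity we may take $c=(k,l,1)$. The remaining nontrivial inequalities are

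$$\begin{cases}y(1)-y(2)\geqq|k-l|\\ y(2)-y(1)\geqq\max\{2-k-l,\;k+l-4\}=-|k-l|\\ y(s)\geqq\frac12\{y(1)+y(2)\}.\end{cases}\tag{5.1}$$

They are solved by $y(1)=y(s)=|k-l|$ and $y(2)=0$. Any one of these solutions also serves for the initial states $1$ and $2$, since $S(1)=S(2)=\{1,2\}$. By Theorem 3.2, $f$ is optimal.

On the other hand, (5.1) forces $y(1)-y(2)=|k-l|$. If a common $u$ existed, the vector $v=u(1)-u(2)$ would satisfy

$$kv_1+lv_2+v_3=|k-l|,\qquad k,l\in\{1,2\}.\tag{5.2}$$

The two equations with $k=l$ add up to $3v_1+3v_2+2v_3=0$, and the other two add up to $3v_1+3v_2+2v_3=2$. Hence no common $u$ exists, and the dependence on the initial state in Remark 3.1 cannot be removed.
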